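# Sharp Sample Complexity of Gaussian Process based Tracking Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model allows an Euler-Lagrange system to follow a trajectory accurately at low feedback gain. The usual guarantees for Gaussian Process models derive the tracking radius from a bound on the largest model error. They leave open how much data tracking itself requires.

In this article, we determine, up to constant factors, the number of non-adaptively placed samples needed to track every bounded reference within radius $r$ at gain $K$. For $n$ degrees of freedom, Matérn smoothness $\nu>1$ and a fixed, sufficiently large gain, it is $r^{-2-3n/(2\nu)}\log(1/r)$ if $\nu<3/2$, $r^{-2-n}\log^2(1/r)$ if $\nu=3/2$, and $r^{-2-4n/(2\nu+1)}$ if $\nu>3/2$. In each case this is polynomially less than a uniformly accurate model needs. The lower bound covers arbitrary estimators, variable gains and feedback with memory. It is attained by Gaussian Process regression with constant gains.

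## 1 Introduction

Computed torque control combines a model-based feed-forward term with feedback. Beckers, Kulić and Hirche [1] learn the residual dynamics of an Euler-Lagrange (EL) system by Gaussian Process regression (GPR), with acceleration, velocity and position as inputs. For fixed gains, their tracking radius is proportional to a uniform bound on the model error over a set of dimension $3n$. Their design guidelines trade data against gain and radius, and suggest sampling where the posterior variance is largest.

Later work sharpens the error bounds [2], derives sufficient conditions on the local data density [3, 4], and obtains vanishing errors along a given reference by episodic learning [5]. These results are upper bounds. Lower bounds are available for other control problems, such as linear-quadratic control [6]. Koochakzadeh and Makin [7] obtain matching bounds for the risk of violating a Lyapunov condition, in a parametric family with expert data where uniform identification is unnecessary. We are not aware of matching bounds for the trade-off between data, gain and radius in [1].

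Uniform accuracy is expensive. On a Matérn ball in $d$ variables, accuracy $r$ requires at least of order $r^{-2-d/\nu}$ samples, because this many are needed even to locate a near-maximizer [8]. A certificate of this type therefore costs at least $r^{-2-3n/\nu}$ samples, or $r^{-2-2n/\nu}$ if the residual does not depend on the acceleration.

**Contributions:** We determine the optimal trade-off, including its logarithmic factors and the amount of data required at each speed. The improvement comes from the fact that the three inputs are derivatives of one another. A trajectory can remain near a model defect only if it is slow, and $2^n$ acceleration values suffice to imitate any reference. For $\nu\le3/2$, the dimension $3n$ in the exponent is thereby halved. We also prove that evenly spread data are polynomially suboptimal for every controller.

Several ingredients are classical. The gain of half a derivative along a curve is that of the Sobolev trace theorem. Hiding bumps in a kernel ball is standard [8], and paths hidden in noise are studied in [9]. We also use sampling inequalities [10], the bang-bang principle [11] and the filtered error of [12].

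## 2 Preliminaries and Definitions

Let $x=(q,v)\in\mathbb R^{2n}$ with $v=\dot q$. As in [1], the system is split into a known estimate and an unknown residual $f$:
$$\hat H(q)\ddot q+\hat c(x)+f(\ddot q,x)=u. \tag{1}$$
Here $\hat c$ collects the estimated Coriolis and gravity terms. Both $\hat H$ and $\hat c$ are locally Lipschitz.

Fix $\kappa\ge1$. A map $G:\mathbb R^n\to\mathbb R^n$ is called *regular* if, for all $a,a'$,
$$(a-a')^\top(G(a)-G(a'))\ge\kappa^{-1}\|a-a'\|^2,\qquad \|G(a)-G(a')\|\le\kappa\|a-a'\|.$$
Such a map is bijective, its inverse is $\kappa$-Lipschitz, and
$$(y-y')^\top(G^{-1}(y)-G^{-1}(y'))\ge\kappa^{-3}\|y-y'\|^2. \tag{2}$$

**Assumption 1.** The residual $f$ is continuous, and the maps $a\mapsto\hat H(q)a$ and $a\mapsto\hat H(q)a+f(a,x)$ are regular for every $x$.

Thus the estimated and the true inertia are bounded and uniformly positive definite.

**Assumption 2.** The reference has a piecewise continuous acceleration and satisfies $\|q_d\|_\infty,\|\dot q_d\|_\infty,\|\ddot q_d\|_\infty\le1$. We write $x_d=(q_d,\dot q_d)$.

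### 2.1 Gaussian Process Regression

Let $k$ be a Matérn kernel on $\mathbb R^{2n}$ with smoothness $\nu>1$. Its reproducing kernel Hilbert space norm $\|\cdot\|_k$ is equivalent to the norm of the Sobolev space $H^{\nu+n}(\mathbb R^{2n})$ [13]. In particular, it controls the supremum of a function and of its gradient. Given values $y_z$ at nodes $z$ and a noise variance parameter $\varsigma^2$, the posterior mean minimizes
$$\varsigma^2\|g\|_k^2+\sum_z(g(z)-y_z)^2. \tag{3}$$

**Assumption 3.** Every component satisfies $\|f_i(a,\cdot)\|_k\le B$ for all $\|a\|_\infty\le1$.

Let $\mathcal F$ be the class of residuals satisfying Assumptions 1 and 3. Restricting a Matérn kernel on $\mathbb R^{3n}$ to a fixed acceleration gives a Matérn kernel with the same $\nu$. Assumption 3 therefore also holds on the ball of that kernel.

The training data are
$$y^{\{i\}}=f(a^{\{i\}},x^{\{i\}})+\eta^{\{i\}},\qquad i=1,\dots,m,$$
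with independent noise $\eta^{\{i\}}\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. The inputs may be placed anywhere, possibly at random, before the outputs and the reference are known. This includes grids and maximum-variance sampling with fixed hyperparameters.

### 2.2 Tracking with bounded gain

A *method* chooses the training inputs and maps the data and the reference to a controller
$$u(t)=u_{\rm ff}(t,\ddot q(t))+u_{\rm fb}(t).$$
The function $u_{\rm ff}$ is fixed before the motion starts. The signal $u_{\rm fb}$ may be generated by any causal mechanism, including online learning.

**Definition 1.** The controller *succeeds* for $f$ if the closed loop has a solution on $[0,\infty)$ and, along every such solution and for almost all sufficiently large $t$:

1. $\|x-x_d\|\le r$;
2. $\|u_{\rm fb}(t)\|\le K\|x-x_d\|$ and $\|u_{\rm ff}(t,0)\|\le K$;
3. $a\mapsto\hat H(q_d)a+f(a,x_d)-u_{\rm ff}(t,a)$ is regular.

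Fix $\delta\in(0,1)$. A method is *valid* if it succeeds with probability at least $\delta$ for each $f\in\mathcal F$, each reference and each initial state. Success events are assumed measurable. The least sample size of a valid method is $m^*(r,K)$.

**Remark 1.** A static law $u=\pi(t,\ddot q,x)$ has this form with $u_{\rm ff}(t,a)=\pi(t,a,x_d(t))$. For the law in [1], $K$ accounts for the largest values of the variable gains and the Lipschitz constants of the model terms. Condition 3 keeps the algebraic loop through $\ddot q$ well posed and prevents it from cancelling the inertia.

Throughout, we fix $0<\theta<1/(\nu+1)$ and consider
$$0<r\le r_0,\qquad K_0\le K\le r^{-\theta},\qquad \varepsilon:=Kr, \tag{4}$$
with $K_0\ge1$ sufficiently large and $r_0$ sufficiently small. These two constants, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n,k,B,\sigma,\kappa,\delta,\theta,\hat H,\hat c$.

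## 3 Gaussian Process Model

The resolution of the model depends on the speed. For $j\ge0$, define
$$\rho_j=2^{-j},\qquad \tau_j=\min\{\rho_j,1/K\},\qquad h_j=(\varepsilon^2\rho_j\tau_j)^{1/(2\nu+1)},\qquad N_j=\frac{\rho_j\tau_j}{h_j}.$$
At speed $\rho_j$, the time $\tau_j$ is the shorter of the time needed to stop and the response time of the feedback. During this time the position crosses $N_j$ cells of width $h_j$. The width is chosen so that
$$h_j^{2\nu}=\varepsilon^2N_j. \tag{5}$$

Let $J$ be the last index with $N_J\ge1$. By (4), $N_0=(K^{\nu+1}r)^{-2/(2\nu+1)}$ lies between two positive powers of $1/r$. Moreover, $2^{2/3}\le N_j/N_{j+1}\le4$. Consequently,
$$J\asymp\log(1/r),\qquad N_J<4,\qquad (j+1)N_j\gtrsim\log(1/r)\quad(0\le j\le J). \tag{6}$$

The *speed levels* are $L_j=\{x:\rho_j/2<\|v\|_\infty\le\rho_j\}$ for $j<J$, and $L_J=\{x:\|v\|_\infty\le\rho_J\}$. Level $j$ is assigned the budget
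$$m_j=(j+1)\,\varepsilon^{-2}\rho_j^{\,n}h_j^{-2n}.$$

**Lemma 1.** Let $\gamma=2$ if $\nu=3/2$ and $\gamma=1$ otherwise. Then $\sum_{j=0}^Jm_j\asymp M(r,K)$, where
$$M(r,K)=(Kr)^{-2}\Big[(Kr^2)^{-\frac{2n}{2\nu+1}}+(Kr)^{-\frac{3n}{2\nu}}\log^\gamma\frac1r\Big]. \tag{7}$$

*Proof.* See Appendix A.

The training set is built as follows. Fix a finite set $Z\subset(0,1)^{2n}$ on which no nonzero polynomial of degree less than $\nu+n$ vanishes identically. For each $j\le J$:

- Cover $\{\|q\|_\infty\le1,\ \|v\|_\infty\le2\rho_j\}$ by $O(\rho_j^nh_j^{-2n})$ closed grid cubes of side $h_j$, and place a scaled copy of $Z$ in each cube.
- At each node, take $R_j=\lceil(j+1)\varepsilon^{-2}\rceil$ measurements for each $a\in\{-1,1\}^n$ and average them.
- Let $\mu_j(a,\cdot)$ be the componentwise posterior mean for these averages, with $\varsigma^2=h_j^{2\nu}$.

By Lemma 1, this uses $O(M(r,K))$ samples.

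### 3.1 Model error

The first bound concerns a set of cubes. Its bias term does not grow with the size of the set.

**Lemma 2.** Fix $j\le J$, $a\in\{-1,1\}^n$, a component $i$ and a set $\mathcal S$ of cubes of level $j$. For every $\xi>0$, with probability at least $1-e^{-\xi}$,
$$\sum_{Q\in\mathcal S}\sup_Q|f_i(a,\cdot)-\mu_{j,i}(a,\cdot)|^2\lesssim h_j^{2\nu}+\frac{|\mathcal S|+\xi}{R_j}.$$

*Proof.* See Appendix B.

For $x\in L_j$, let $\Delta(x)=\max_{a\in\{-1,1\}^n}\|f(a,x)-\mu_j(a,x)\|$. We now show that this error is small on average over every response time.

**Lemma 3.** With probability at least $\delta$, simultaneously for all references and all $t\ge0$,
$$\Delta(x_d(t))\lesssim1,\qquad \int_t^{t+1/K}\Delta(x_d(t'))\,dt'\lesssim r. \tag{8}$$

*Proof.* Fix a level $j$, omit its index, and put $\bar N=\lceil N\rceil$. A *chain* is a sequence of $\bar N$ cubes whose consecutive grid indices differ by at most $2$ in each position coordinate and by at most $2/\rho$ in each velocity coordinate. Each cube has at most $(25/\rho)^n$ successors. Since $h\ge\varepsilon^{1/\nu}$, (6) shows that the logarithm of the number of chains is $O((j+1)N)$.

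Apply Lemma 2 with $\xi$ a large multiple of $(j+1)N$. Take a union bound over levels, accelerations, components and chains. By (5), with probability at least $\delta$, the set $\mathcal S$ of cubes in any chain satisfies
$$\sum_{Q\in\mathcal S}\sup_Q\ \max_{a\in\{-1,1\}^n}\|f(a,\cdot)-\mu_j(a,\cdot)\|^2\lesssim\varepsilon^2N=h^{2\nu}\le1. \tag{9}$$
Constant chains give the first claim.

Next, let $I$ be an interval of length $\tau/4$ during which $x_d$ visits $L_j$. Throughout $I$ we have $\|\dot q_d\|_\infty\le2\rho$. If $j<J$, some coordinate of $\dot q_d$ also keeps its sign and has modulus at least $\rho/4$.

Split $I$ into $\bar N$ equal closed pieces. Their length lies between $h/(8\rho)$ and $h/(4\rho)$. In each piece, select a time at which the error of $\mu_j$ along $x_d$ is largest, and a cube containing $x_d$ at that time. These cubes form a chain.

No cube is selected more than $34$ times. For $j<J$, a position coordinate is monotone and crosses the cube within time $4h/\rho$. For $j=J$, there are at most four pieces. Hence (9) gives
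$$\int_I\max_a\|f(a,x_d)-\mu_j(a,x_d)\|^2dt\lesssim\varepsilon^2|I|. \tag{10}$$

Finally, fix a window of length $1/K$. For each $j$, partition $[0,\infty)$ into intervals of length $\tau_j/4$. Keep those containing a time in the window at which $x_d\in L_j$. The speed bounds above show that any time belongs to kept intervals of at most five levels. All kept intervals lie within $1/(4K)$ of the window, so their total length is $O(1/K)$.

Summing (10) bounds the integral of $\Delta(x_d)^2$ over the window by $O(\varepsilon^2/K)$. The Cauchy–Schwarz inequality gives (8). ∎

## 4 Limits of tracking control with GPR

The main result shows that this training set cannot be reduced by more than a constant factor, either in total or at any one speed.

**Theorem 1.** Under Assumptions 1–3 and in the range (4),
$$m^*(r,K)\asymp M(r,K).$$
Moreover, for every valid method and every $j\le J$, the expected number $\tilde m_j$ of training inputs with state in $L_j$ satisfies $\tilde m_j\gtrsim m_j$. The lower bounds hold even if $f$ is known to be independent of the acceleration.

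We prepare the proof with three lemmas. The first provides the controller.

**Lemma 4.** There is a valid method with $O(M(r,K))$ samples. Its controller has constant gains and does not measure the acceleration.

*Proof.* We first modify the reference. Divide time into intervals of length $r/(4n)$. On each interval, replace each coordinate of $\ddot q_d$ by a function equal to $1$ on one subinterval and $-1$ elsewhere. Choose the length of this pulse to preserve the integral.

Among functions with values in $[-1,1]$ and this integral, the leftmost pulse minimizes the first moment and the rightmost pulse maximizes it. Some position of the pulse therefore preserves the first moment as well. The resulting state trajectory $x_r=(q_r,\dot q_r)$ agrees with $x_d$ at all interval endpoints. It satisfies
$$\ddot q_r\in\{-1,1\}^n,\qquad\|x_r-x_d\|\le r.$$

Put $\tilde q=q-q_r$ and $s=\dot{\tilde q}+\tilde q$. While $x_d(t)\in L_j$, apply
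$$u=\hat H(q)\ddot q_r+\hat c(x)+\mu_j(\ddot q_r,x_d)-\tfrac K2s. \tag{11}$$
We work on the event of Lemma 3. The closed loop is $G(\ddot{\tilde q})=-\frac K2s+\zeta$, where
$$G(y)=\hat H(q)y+f(\ddot q_r+y,x)-f(\ddot q_r,x),\qquad \zeta=\mu_j(\ddot q_r,x_d)-f(\ddot q_r,x).$$
The map $G$ is regular and $G(0)=0$. Local solutions exist by Carathéodory's theorem.

Assumption 3 gives $\|\zeta\|\lesssim\Delta(x_d)+r+\|s\|+\|\tilde q\|$. By (2),
$$s^\top\ddot{\tilde q}\le-\frac{K}{2\kappa^3}\|s\|^2+\kappa\|s\|\|\zeta\|.$$
Since $\dot s=\ddot{\tilde q}+s-\tilde q$, for large $K_0$ and $c=1/(4\kappa^3)$ we obtain, almost everywhere,
$$\tfrac d{dt}\|s\|\le-cK\|s\|+C\big(\|\tilde q\|+\Delta(x_d)+r\big),\qquad \tfrac d{dt}\|\tilde q\|\le-\|\tilde q\|+\|s\|.$$

Take $cK_0\ge\max\{1,4C\}$. Then $V=\|s\|+\frac{cK}2\|\tilde q\|$ satisfies $\dot V\le-V/2+O(1)$, so all solutions are global and bounded. Summing (8) over consecutive windows gives
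$$\int_0^te^{-cK(t-t')}\Delta(x_d(t'))\,dt'\lesssim r.$$
Therefore
$$\limsup\|\tilde q\|\le\limsup\|s\|\le\tfrac14\limsup\|\tilde q\|+O(r),$$
and $\limsup\|x-x_d\|\le C_1r$ for a constant $C_1\ge1$.

Carrying out the whole construction with $r/(2C_1)$ in place of $r$ gives condition 1 and changes $M$ by a constant factor. Within distance one of $x_d$, the law (11) has Lipschitz constant $K/\sqrt2+O(1)$ in $x$, and its value at $x_d$ is $O(1)$. This gives condition 2 for large $K_0$. Condition 3 follows from Assumption 1. ∎

**Remark 2.** Switching the acceleration is unnecessary if $f$ is affine in $a$, as for inertia errors combined with state-dependent forces. In that case take $q_r=q_d$, write $\ddot q_d$ as a convex combination of the vertices, and combine the $\mu_j(a,\cdot)$ with the same weights. The model error is still at most $\Delta$.

The next lemma limits the difference between two systems served by the same feed-forward term. Let $e_1$ denote the first unit vector.

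**Lemma 5.** Let $f,f'\in\mathcal F$ be independent of $a$, and suppose that one controller succeeds for both on the same reference. On every sufficiently late interval $I$ on which $f(x_d)-f'(x_d)=\varphi(t)e_1$ with $\varphi\ge0$,
$$\int_I\varphi\,dt\le C_2\,\varepsilon\,(|I|+1/K). \tag{12}$$
The constant $C_2$ does not depend on $K_0$.

*Proof.* By condition 3, $G_t(a)=\hat H(q_d)a-u_{\rm ff}(t,a)$ is regular. Equation (1) reads
$$G_t(\ddot q)=-\hat c(x)-f(x)+u_{\rm fb}+(\hat H(q_d)-\hat H(q))\ddot q.$$
The left side has norm at least $\|\ddot q\|/\kappa-K$. The right side has norm $O(1+r\|\ddot q\|)$. For small $r_0$ this implies $\|\ddot q\|\lesssim K$, and hence
$$G_t(\ddot q)=-\hat c(x_d)-f(x_d)+O(\varepsilon).$$
The same holds for $f'$ and its solution $q'$. By (2),
$$e_1^\top(\ddot q'-\ddot q)\ge\kappa^{-3}\varphi-O(\varepsilon).$$
By condition 1, the integral of the left side over $I$ is at most $4r=4\varepsilon/K$. ∎

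We now construct many systems that violate (12) pairwise but produce similar data. Each has a row of small force bumps, and each bump acts only near one unknown speed.

Fix $j\le J$ and omit its index. Put $\bar N=\lceil N\rceil$ and $W=\lceil16\rho^{-1/2}\rceil$. A *word* is an element $w\in\{0,\dots,W-1\}^{\bar N}$.

**Lemma 6.** For every distribution of the training inputs, there are a reference and acceleration-independent residuals $f_w\in\mathcal F$ with the following properties.

(a) If a controller succeeds for both $f_w$ and $f_{w'}$ on this reference, then $w$ and $w'$ agree in more than $\bar N/2$ positions. No controller succeeds for both $f_w$ and $0$.

(b) The average over all words satisfies
$$\operatorname{avg}_w\ \mathbb E\sum_{i=1}^m\|f_w(x^{\{i\}})\|^2\lesssim(j+1)N\,\frac{\tilde m_j}{m_j}.$$

*Proof.* *The residuals.* Fix $\Lambda>256C_2$. Let $b=\lambda h$, with a constant $\lambda\ge1$ chosen below. Since $h\le\rho\tau$,
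$$b\bar N\le2\lambda/K,\qquad Wb/\rho\le17\lambda/\sqrt K.$$
Once $\lambda$ is fixed, we can therefore choose $K_0$ so that $41b\bar N\le1/4$ and $Wb\le\rho/100$.

Take
$$q_0\in[-\tfrac14,\tfrac14]^n,\qquad v_0\in[0.6\rho,0.7\rho]\times[0,\rho/2]^{n-1}, \tag{13}$$
and set $d=v_0/v_{0,1}$, so that $d_1=\|d\|_\infty=1$. For $1\le i\le\bar N$ and $0\le l<W$, let $Q_{i,l}$ be the open cube of half-side $b$ centred at
$$c_{i,l}=(q_0+40ib\,d,\ v_0+2lb\,d).$$
These cubes are disjoint, lie in $L_j$, and have a positive first velocity coordinate.

Fix a smooth function $0\le\psi\le1$ with support in $(-1,1)^{2n}$ that equals one on $[-\frac12,\frac12]^{2n}$. Define
$$f_w(x)=\Lambda\varepsilon\sum_{i=1}^{\bar N}\psi\Big(\frac{x-c_{i,w_i}}b\Big)e_1.$$
Because the supports are disjoint, the sum has $H^p$ norm $O(\bar N^{1/2}b^{n-p})$ for each fixed integer $p\ge0$. Interpolation extends this to $p=\nu+n$. By (5),
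$$\|f_{w,1}\|_k\lesssim\Lambda\varepsilon\bar N^{1/2}b^{-\nu}\lesssim\Lambda\lambda^{-\nu},$$
with constants independent of $\lambda$. A large $\lambda$ thus ensures $f_w\in\mathcal F$.

*The reference.* For each word $w$, define a *loop* $q_d=q_0+\alpha(t)d$ with $|\ddot\alpha|\le1$:

1. Start at rest at $\alpha=-v_{0,1}^2/2$ and accelerate at unit rate to $\alpha=0$.
2. Make a *pass* to $\alpha=(40\bar N+1)b$. Hold the speed $v_{0,1}+2w_ib$ while $|\alpha-40ib|\le b$, and change speed monotonically in between.
3. Brake at unit rate and return to the initial rest point as fast as $|\dot\alpha|\le\rho$ allows.

Each speed change in the pass needs a distance of at most $2Wb\rho\le34b$, and at least $38b$ is available. The initial acceleration and the braking each need a distance below $1/2$. Thus Assumption 2 holds.

Put $T=b\bar N/\rho\ge\tau$ and $P=\lceil1/(KT)\rceil$. A pass lasts at most $82T$ and a loop at most $123T+4\rho$. The reference performs $P$ consecutive loops for each word and repeats this list forever. It does not depend on which residual is present.

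*Proof of (a).* During a loop for $w$, the state $x_d$ enters $Q_{i,l}$ only if $l=w_i$. Hence $f_w(x_d)-f_{w'}(x_d)=\varphi e_1$ with $\varphi\ge0$. For each position with $w_i\ne w_i'$, we have $\varphi=\Lambda\varepsilon$ for a time of at least $b/\rho$ per pass.

If $\tau=1/K$, then $P=1$, and we let $I$ be one pass for $w$. Otherwise $\rho=\tau\le T$, and we let $I$ consist of the $P$ consecutive loops for $w$. In both cases $|I|+1/K\le128PT$. If the words differ in at least $\bar N/2$ positions, then
$$\int_I\varphi\,dt\ge\tfrac12\Lambda\varepsilon PT>C_2\,\varepsilon(|I|+1/K).$$
Such intervals occur arbitrarily late, which contradicts Lemma 5. The same argument applies with $0$ in place of $f_{w'}$.

*Proof of (b).* Draw $(q_0,v_0)$ uniformly from (13), and fix a state $x$ and indices $i,l$. The map $v_0\mapsto2lb\,d$ has Lipschitz constant at most $8Wb/\rho<1/2$ in the maximum norm. The event $x\in Q_{i,l}$ therefore confines $v_0$ to a set of diameter at most $4b$. Given $v_0$, it confines $q_0$ to a cube of side $2b$.

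The probability of this event is thus $O(b^{2n}\rho^{-n})$, and it is zero unless $x\in L_j$. Averaged over $(q_0,v_0)$, the left side of (b) is at most a constant times
$$\varepsilon^2N\tilde m_jh^{2n}\rho^{-n}=(j+1)N\tilde m_j/m_j.$$
Some choice of $(q_0,v_0)$ does not exceed this average. ∎

With these lemmas, the theorem follows from an information inequality.

*Proof of Theorem 1.* Lemma 4 gives the upper bound. For the lower bound, fix a valid method, a level $j$ and an initial state, and apply Lemma 6.

Let $\mathbb P_w$ and $\mathbb P_0$ be the joint laws of the data and the method's internal randomness under $f_w$ and $0$. The Gaussian divergence formula and (b) give
$$D:=\operatorname{avg}_w\mathrm{KL}(\mathbb P_w\|\mathbb P_0)=\frac1{2\sigma^2}\operatorname{avg}_w\mathbb E\sum_i\|f_w(x^{\{i\}})\|^2\lesssim(j+1)N\frac{\tilde m_j}{m_j}.$$

Let $E_w$ be the event that the resulting controller succeeds for $f_w$. By (a), each outcome belongs to at most a fraction $2^{\bar N}W^{-\bar N/2}$ of these events. Fano's inequality for arbitrary events [14] states that
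$$\operatorname{avg}_w\mathbb P_w(E_w)\cdot\log\frac1{\operatorname{avg}_w\mathbb P_0(E_w)}\le D+\log2.$$
Consequently,
$$D+\log2\ge\frac{\delta\bar N}2\log\frac W4\gtrsim(j+1)N.$$
By (6), the term $\log2$ can be absorbed when $r_0$ is small. Hence $\tilde m_j\gtrsim m_j$. The levels are disjoint, so summing over $j$ and using Lemma 1 gives $m\gtrsim M(r,K)$. ∎

The bound for the slowest level also quantifies the cost of spreading the data evenly.

**Corollary 1.** Suppose that a valid method satisfies $\tilde m_J\lesssim\rho_J^nm$, as it does when the training velocities have a uniformly bounded density. Then
$$m\gtrsim(Kr)^{-2-2n/\nu}\log(1/r).$$

*Proof.* Theorem 1 gives $m\gtrsim m_J\rho_J^{-n}$, and $h_J\asymp\varepsilon^{1/\nu}$ by (5) and (6). ∎

For $\nu\le3/2$, the optimal exponent at fixed gain also persists under active learning.

**Proposition 1.** Let $\delta>1/2$ and let $K$ be fixed. Even if each training input may depend on the earlier outputs, a valid method needs $m\gtrsim r^{-2-3n/(2\nu)}$ samples, with a constant that may depend on $K$.

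*Proof.* Apply Lemma 6 with $j=J$ to the distribution of the inputs under $f=0$. By (a), the success events for $0$ and $f_w$ are disjoint. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\ge2(2\delta-1)^2$. By the chain rule, this divergence equals $\mathbb E_0\sum_i\|f_w(x^{\{i\}})\|^2/(2\sigma^2)$. Property (b) now gives $m\gtrsim m_J/(J+1)$. For fixed $K$ we have $\rho_J\asymp r^{1/(2\nu)}$ and $h_J\asymp r^{1/\nu}$, which proves the claim. ∎

### 4.1 Design guidelines

The data density at speed $\rho\ge\rho_J$ should be proportional to
$$\big(\rho\min\{\rho,1/K\}\big)^{-2n/(2\nu+1)}\log(2/\rho).$$
It is highest near standstill. At fixed gain, slow back-and-forth motions determine the total cost if $\nu<3/2$, and fast motions determine it if $\nu>3/2$. At $\nu=3/2$ the whole range of speeds contributes, which produces the second logarithm.

For $\nu>3/2$, inverting (7) within the range (4) gives the best achievable radius:
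$$r\asymp m^{-\frac{2\nu+1}{4\nu+4n+2}}\,K^{-\frac{2\nu+n+1}{2\nu+2n+1}}.$$
It decreases more slowly than $1/K$, because faster feedback averages the model error over a shorter path.

Finally, constant gains attain the bound. For a given peak gain, confidence-dependent scheduling can therefore reduce the worst-case sample size by at most a constant factor.

## 5 Illustration

For a two-link manipulator at fixed gain, the sample size grows as $r^{-p}$ up to logarithms. The exponents $p$ are as follows.

| | $\nu=5/4$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| Uniformly accurate model in $(\ddot q,\dot q,q)$, lower bound [8] | $6.8$ | $6$ | $4.4$ |
| Evenly spread data, lower bound (Corollary 1) | $5.2$ | $14/3$ | $3.6$ |
| Optimal tracking (Theorem 1) | $4.4$ | $4$ | $10/3$ |

### 5.1 Discussion

Theorem 1 is sharp for $\mathcal F$ and for every subclass containing its acceleration-independent members. For the ball of an isotropic Matérn kernel in all $3n$ variables, we claim only the upper bound.

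The construction assumes freely placed, exactly known training inputs. For residuals that are not affine in the acceleration, it also requires rapid input switching. The optimal exponent for output-dependent sampling with $\nu>3/2$ remains open. Variable gains may still reduce the average feedback effort, which is not the criterion studied here.

## Conclusion

We have determined how many non-adaptive samples are needed to track all bounded references of an unknown EL system with a prescribed radius and gain. Guarantees based on a uniform model error can be improved by a polynomial factor, and (7) is the limit of that improvement. GPR with constant gains reaches this limit when the data are concentrated at low speeds.

## Appendix A: Proof of Lemma 1

Put $\beta_1=n\frac{2\nu-1}{2\nu+1}>0$ and $\beta_2=n\frac{2\nu-3}{2\nu+1}$. Substitution gives
$$m_j=(j+1)\,\varepsilon^{-2-\frac{4n}{2\nu+1}}\max\big\{K^{\frac{2n}{2\nu+1}}\rho_j^{\beta_1},\ \rho_j^{\beta_2}\big\}.$$
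Write (7) as $M=M_1+M_2$, and note that $M_1=m_0$. Replacing the maximum by a sum gives
$$\sum_{j=0}^Jm_j\asymp M_1+S,\qquad S=\varepsilon^{-2-\frac{4n}{2\nu+1}}\sum_{j=0}^J(j+1)\rho_j^{\beta_2}.$$

If $\nu>3/2$, then $\beta_2>0$ and $\frac{4n}{2\nu+1}>\frac{3n}{2\nu}$. Both $S$ and $M_2$ are then $O(M_1)$.

If $\nu\le3/2$, the sum in $S$ is of order $J^\gamma\rho_J^{\beta_2}$. From $N_J\ge1$ we get $\rho_J\ge\varepsilon^{1/(2\nu)}$. Since
$$\frac{4n}{2\nu+1}-\frac{\beta_2}{2\nu}=\frac{3n}{2\nu},$$
it follows that $S\lesssim M_2$.

When $K\le\varepsilon^{-1/(2\nu)}$, the maximality of $J$ gives $\rho_J<2\varepsilon^{1/(2\nu)}$, so $S\asymp M_2$. Otherwise,
$$M_1\ge\varepsilon^{-2-\frac{n(4\nu+1)}{\nu(2\nu+1)}}\gtrsim M_2,$$
because $\frac{4\nu+1}{2\nu+1}>\frac32$. In all cases $M_1+S\asymp M_1+M_2$. ∎

## Appendix B: Proof of Lemma 2

Omit the index $j$ and write $g^*=f_i(a,\cdot)$. Define
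$$\langle g,g'\rangle_*=h^{2\nu}\langle g,g'\rangle_k+\sum_zg(z)g'(z),$$
where the sum runs over the nodes of this level.

On the unit cube, the Bramble–Hilbert lemma bounds the $H^{\nu+n}$ distance of $g$ from the polynomials of degree less than $\nu+n$ by a constant times the seminorm $|g|_{H^{\nu+n}}$. This also holds for fractional orders [15]. The Sobolev embedding into $C^1$ and the choice of $Z$ therefore give
$$\|g\|_{C^1}^2\lesssim|g|^2_{H^{\nu+n}}+\sum_{z\in Z}g(z)^2.$$
Scaling to side $h$ multiplies the squared seminorm by $h^{2\nu}$. The squared seminorms over the grid cubes sum to $O(\|g\|_k^2)$. Thus
$$\sum_Q\Big(\sup_Q|g|^2+h^2\sup_Q\|\nabla g\|^2\Big)\lesssim\|g\|_*^2. \tag{14}$$

By (3), the posterior mean $Ay$ for values $y$ satisfies $\langle Ay,g\rangle_*=\sum_zy_zg(z)$ for every $g$. Hence $\|Ay\|_*\le\|y\|$. The bias $g_b=g^*-A(g^*(z))_z$ satisfies $\langle g_b,g\rangle_*=h^{2\nu}\langle g^*,g\rangle_k$, so $\|g_b\|_*\le Bh^\nu$. By (14), it contributes $O(h^{2\nu})$ to the sum in the lemma.

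The averaged noise vector $\bar\eta$ has independent Gaussian entries of variance $\sigma^2/R$. By (14),
$$Y_{\mathcal S}=\Big(\sum_{Q\in\mathcal S}\sup_Q|A\bar\eta|^2\Big)^{1/2}$$
is an $O(1)$-Lipschitz function of $\bar\eta$.

The same inequality shows that, on one cube, the Gaussian process $A\bar\eta$ has standard deviation $O(R^{-1/2})$, and its increments have standard deviation $O(R^{-1/2}\|x-x'\|/h)$. Dudley's entropy bound and Gaussian concentration [16] give $\mathbb E\sup_Q|A\bar\eta|^2\lesssim1/R$. Therefore $\mathbb EY_{\mathcal S}\lesssim(|\mathcal S|/R)^{1/2}$.

An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2\xi}$ with probability at most $e^{-\xi}$ [16]. Hence $Y_{\mathcal S}^2\lesssim(|\mathcal S|+\xi)/R$ with the stated probability. Adding the bias completes the proof. ∎
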